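# Approximating the Optimal $r$-Adaptive Strategy for Causal Graph Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the essential graph of an unknown causal DAG on $n$ vertices, we want to recover the DAG in $r$ rounds using as few interventions as possible. Existing algorithms are measured against the verification number, and against that benchmark a factor of order $n^{1/r}$ is unavoidable. Choo and Shiragur asked whether one can compete instead with the number $\nu^r$ of interventions that $r$ rounds really require. For every fixed $r$, we give a polynomial-time algorithm that, on every essential graph, produces an $r$-round strategy within a factor $O(\log^3 n)$ of the optimal worst-case cost. On a class that includes trees, $k$-trees and split graphs, the factor improves to $O(\log n)$. For every fixed $r\ge 2$, we also show that an $o(\log n)$ factor is NP-hard, already on this class. The algorithm extends to interventions of bounded size.

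## 1 Introduction

Observational data determine a causal DAG only up to Markov equivalence, and the remaining edge directions must be found by experiment. Each intervention has a cost, and each round of interventions takes time. A laboratory that can afford two or three rounds must therefore decide how much to do in each.

Choo and Shiragur [CS23] formalized this trade-off. For $r\le\log n$, their $r$-round algorithm uses $O(rn^{1/r})$ times the *verification number*, the number of interventions needed by someone who has already guessed the DAG. They showed that this factor is necessary on a path.

For small $r$, however, the verification number says little about the difficulty of a given graph. It equals $1$ on every tree. Yet a path needs $\Omega(rn^{1/r})$ interventions, while a rooted tree of height $r$ needs at most $r$. Choo and Shiragur closed their paper by asking for the right benchmark for each $r$, and for an algorithm that approximates it. We answer this question for every fixed $r$, up to the power of a logarithm.

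**Problem setup.** We are given an essential graph, under the usual assumptions of causal sufficiency, faithfulness and infinite samples. An atomic intervention on a vertex reveals its parents. An *$r$-adaptive strategy* deterministically chooses $r$ batches of vertices, each depending on the answers to earlier batches, and must identify the DAG. Its *cost* is the largest total number of interventions it performs on any DAG in the equivalence class. We write $\nu^r$ for the minimum cost of such a strategy. It depends on the essential graph, and is at least the verification number of every DAG in the class.

### 1.1 Contributions

**Theorem 1 (Atomic upper bound).** Given an essential graph on $n$ vertices and $r\geq1$, one can compute deterministically, in time $n^{O(r)}$, a number $\Lambda\le\nu^r$ and an $r$-adaptive strategy of cost at most $2^{O(r)}\log^3 n\cdot\Lambda$.

The strategy uses no more rounds than the optimum it is compared with. For two rounds, the best previous factor was $O(\sqrt n)$.

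A connected chordal graph with $n$ vertices and clique number $\omega$ has at most $n-\omega+1$ maximal cliques. Call it *tame* if equality holds. Trees, $k$-trees and connected split graphs are tame.

**Theorem 2 (Tame graphs and small cliques).** If every chain component is tame, the factor in Theorem 1 can be replaced by $2^{O(r)}\log n$. If every chain component has clique number at most $\omega$, it can be replaced by $2^{O(r)}\log n+2\omega$.

For $r=1$ the problem is minimum vertex cover in a chordal graph, which is solvable in polynomial time. A second round makes it hard.

**Theorem 3 (Hardness).** There is a constant $c>0$ such that, for every fixed $r\ge2$, it is NP-hard to approximate $\nu^r$ within $(c/r^2)\log n$, even on tame graphs. The same holds for computing the first batch of a strategy whose cost is within this factor.

For fixed $r\ge2$, the best polynomial-time factor on tame graphs is thus $\Theta(\log n)$, unless P = NP.

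Let $\nu^r_k$ be the optimal cost when each intervention may involve up to $k$ vertices.

**Theorem 4 (Bounded upper bound).** In time $n^{O(r)}$ one can compute an $r$-adaptive strategy with interventions of size at most $k$ and cost at most $2^{O(r)}\log^3n\cdot\log(k+1)\cdot\nu^r_k$.

**Remark.** Using Theorem 1 for $r\le2/\varepsilon$ and [CS23] otherwise gives, for each fixed $\varepsilon>0$, a polynomial-time $O(n^\varepsilon)$-approximation when $r$ is part of the input.

### 1.2 Outline

Section 2 covers preliminaries and related work. Section 3 reduces the choice of the first batch to finding a nearly worst outcome of a given batch. There can be exponentially many outcomes, but Section 4 shows how to cover them by pieces from a list of polynomial size. This suffices for tame graphs (Section 5). In general graphs one chain component may combine many independently chosen pieces, and Section 6 handles this with a second-moment argument. The proofs of Theorems 3 and 4 are in the appendix.

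## 2 Preliminaries

### 2.1 Graph notations

For a vertex set $B$, let $N(B)$ be the set of vertices outside $B$ with a neighbor in $B$. We call $B$ connected if the induced subgraph $G[B]$ is. For a weight function $x$, we write $x(A)$ for its sum over $A$ and $|x|$ for its total. Symmetric difference is denoted by $\triangle$. Logarithms are in base 2.

### 2.2 Chordal graphs

Let $G=(V,E)$ be connected and chordal, with $|V|\ge2$. An *orientation* always means an acyclic orientation without v-structures. We use the following standard facts (see [BP93, HB14]).

- Orientations restrict to induced subgraphs.
- An orientation of a connected graph has a unique source, from which all vertices are reachable.
- Any clique, in any order, is an initial segment of a topological order of some orientation.
- Directing the edges of a chordal graph creates a directed cycle only if it creates a directed triangle.

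**Free and sealed sets.** A set $X$ is *free* in an orientation $D$ if all its vertices have the same set of parents outside $X$, called the *base* of $X$. Replacing $D[X]$ by any orientation of $G[X]$ creates no v-structure or directed triangle, and changes no parent set outside $X$. A directed path between two vertices of $X$ stays in $X$, since re-entering through the base would close a cycle.

Let $B$ be connected with $N(B)$ a clique. We call $B$ *sealed* in $D$ if no arc goes from $B$ to $N(B)$. In that case, the arcs meeting $B$ may be replaced by those of any other orientation in which $B$ is sealed. This again gives an orientation and changes no parent set outside $B$.

**Lemma 5.** The vertices of $N(B)$ with no parent in $B$ form an initial segment of $N(B)$ in $D$, and each of them reaches all of $B$. If $B$ is sealed, the source of $D[B]$ has parent set $N(B)$.

*Proof.* Such a vertex $u$ is the source of $D[B\cup\{u\}]$. So it reaches all of $B$ and is a parent of the source of $D[B]$. If a parent of $u$ had a parent in $B$, there would be a cycle. ∎

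**Covered edges.** An arc $u\to v$ is *covered* if $pa(v)=pa(u)\cup\{u\}$. The clique $pa(u)\cup\{u\}$ is non-maximal exactly when $u$ is the tail of a covered arc: take for $v$ its first common neighbor in a topological order. Each maximal clique equals $pa(u)\cup\{u\}$ for exactly one $u$. Hence the number of tails in every orientation is
$$\delta(G)=|V|-\#\{\text{maximal cliques}\}.$$
In particular, disjoint free cliques of size at least two contain at most $2\delta$ vertices in total.

A vertex is the head of at most one covered arc. Choosing one covered arc out of every tail therefore partitions $V$ into directed paths, which we call *runs*. Each run is a free clique, and together with its base it forms a maximal clique.

**The reference tree.** Fix a *reference order*, which is a topological order of some orientation. The words earlier, later, $\min$ and $\max$ refer to this order. The words parent, source, first and last refer to the orientation under discussion.

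Let $\partial c$ be the clique of earlier neighbors of $c$, and let $p(c)=\max\partial c$. The map $p$ defines a rooted spanning tree, whose subtree at $c$ we denote by $T(c)$. We have $\partial c\subseteq\partial p(c)\cup\{p(c)\}$. By induction, every edge of $G$ joins a vertex to a tree ancestor, and
$$N(T(c))=\partial c .$$
So a connected set that meets $T(c)$ and avoids $\partial c$ lies in $T(c)$. In particular, every connected set $B$ lies in $T(\min B)$.

Call $c$ *loose* if $\partial c\cup\{c\}$ is not a maximal clique. There are $\delta$ loose vertices.

**Lemma 6.** Suppose $c$ is not loose. Then $c$ is the only vertex of $T(c)$ adjacent to all of $\partial c$. If $T(c)$ is sealed, then $pa(c)=\partial c$ and $T(c')$ is sealed for every tree child $c'$ of $c$.

*Proof.* If some $T(c')$ contained such a vertex, then $\partial c'\supseteq\partial c\cup\{c\}$ and $c$ would be loose. If $T(c)$ is sealed, Lemma 5 now shows that its source is $c$. Then no vertex of $\partial c\cup\{c\}$ has a parent in $T(c')$. ∎

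Let $Q$ be the union of the cliques $\partial c\cup\{c\}$ over all loose $c$, so that $|Q|\le\omega\delta$. The reference order is *tame* if all loose vertices lie in an initial segment that is a clique. In that case $|Q|=\delta$. A tame graph has $\delta=\omega-1$, so starting with a maximum clique gives a tame order.

A batch is *admissible* if it contains all loose vertices and their tree parents. The smallest admissible batch has at most $2\delta$ vertices, and every superset of $Q$ is admissible.

### 2.3 Causal graph basics

The chain components of an essential graph are chordal, and the DAGs of the class are obtained by orienting them independently [AMP97]. We run strategies for different components in parallel, and their lower bounds add by Lemma 7(a) below. So we may assume that the essential graph is a connected chordal graph $G$.

After a batch $I$, the interventional essential graph is a chain graph with no induced $a\to b-c$, and all edges at $I$ are directed [HB12, Theorem 18]. Consequently, its chain components with at least two vertices are connected, disjoint from $I$, and free in every orientation consistent with the answers. We call them the components *left by $I$*. They contain all unoriented edges.

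### 2.4 Related work

**Non-adaptive search.** One-round strategies are separating systems of the graph [KDV17]. Ghassami, Salehkaleybar and Kiyavash [GSK19] maximize the number of edges oriented by one batch. They solve the worst-case version on trees and approximate the average-case version in general.

**Adaptive search.** Hauser and Bühlmann [HB14] optimize a single step. Greenewald et al. [GKS+19] obtain a factor 2 on trees. Following [SMG+20], Choo, Shiragur and Bhattacharyya [CSB22] come within $O(\log n)$ of the verification number on all graphs. None of these works restricts the number of rounds to a constant. Porwal, Srivastava and Sinha [PSS22] proved the lower bound $\lceil\delta/2\rceil$, and our runs are essentially their clique blocks. Set cover also appears in [CSU24], where the set system comes from off-target effects of the interventions.

**Borrowed tools.** The dynamic program in Lemma 11 follows the Clique-Picking recursion of [WBL23]. Using an approximate adversary as a separation oracle comes from robust optimization [FJMM07]. Rounding inside the ellipsoid method goes back at least to [CFLP00]. We also use heavy and light tree edges [ST83].

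## 3 Certifying lower bounds

Let $\mathcal D$ be a family of orientations and $Y\subseteq E$. Write $\mathrm{opt}_t(\mathcal D,Y)$ for the least worst-case cost of orienting $Y$ in $t$ rounds, knowing that the truth lies in $\mathcal D$. Thus $\mathrm{opt}_0$ is $0$ or $\infty$, and
$$\mathrm{opt}_t(\mathcal D,Y)=\min_{J\subseteq V}\Big(|J|+\max_{D\in\mathcal D}\mathrm{opt}_{t-1}(\mathcal D_{J,D},Y)\Big),\tag{1}$$
where $\mathcal D_{J,D}$ consists of the members that give the same answers on $J$ as $D$. Let $\mathcal M$ be the family of all orientations, and put $\mathrm{opt}_t(G,Y)=\mathrm{opt}_t(\mathcal M,Y)$.

A *$t$-certificate* for $G$ is a function $\lambda:E\to\mathbb R_{\ge0}$ with $\lambda(Y)\le\mathrm{opt}_t(G,Y)$ for all $Y$. In particular, $|\lambda|\le\nu^t$.

**Lemma 7.**

(a) Let $X_1,\dots,X_m$ be disjoint free sets of $D$, and let $\mathcal D$ contain all orientations obtained by reorienting them. Then $\mathrm{opt}_t(\mathcal D,Y)\ge\sum_i\mathrm{opt}_t(G[X_i],Y\cap E(G[X_i]))$.

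(b) The restriction of a $t$-certificate to an induced subgraph is a $t$-certificate.

(c) One can compute a $t$-certificate of weight at least $\max(1,\delta/2)$.

*Proof.* (a) Shrink $\mathcal D$ to the product family of these reorientations. Each intervention concerns at most one factor, and the answers leave a product family. By induction, the value (1) is additive over the factors.

(b) A strategy for the subgraph can be run in $G$.

(c) Taking alternate arcs of every run gives at least $\max(1,\delta/2)$ disjoint free pairs. Give each weight one and apply (a). ∎

A *$t$-obstacle* $\Gamma$ is a list of triples $(e,H,\gamma)$, with $e\in E$, $H\subseteq V$ and $\gamma\ge0$, such that for all $J$ and $Y$,
$$\max_D\ \mathrm{opt}_t(\mathcal M_{J,D},Y)\ \ge\sum_{e\in Y,\ H\cap J=\emptyset}\gamma .$$
Its *weight* $|\Gamma|$ is the sum of all $\gamma$. Its *load* $\Gamma(v)$ at a vertex $v$ is the sum over triples with $v\in H$. Obstacles are closed under convex combinations and under decreasing weights.

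A *$t$-trap* consists of a set $X$, a $t$-certificate $\lambda$ for $G[X]$, and sets $H(u)$ with $u\in H(u)\subseteq X$ for $u\in X$. We require that, for every $J$, the set
$$X_J=\{u\in X:H(u)\cap J=\emptyset\}$$
is free in some orientation of $G[X]$. The triples of the trap are $(uv,\,H(u)\cup H(v),\,\lambda(uv))$.

**Lemma 8.**

(a) The triples of disjoint $t$-traps that are free in a common orientation form a $t$-obstacle.

(b) If all loads of a $t$-obstacle are at most $1$, then giving each edge the total weight of its triples defines a $(t+1)$-certificate.

*Proof.* (a) Given $J$, reorient each trap so that $X_J$ is free in $G[X]$, and hence in $G$. These sets avoid $J$, so reorienting them does not change the answers. Apply Lemma 7(a) and (b).

(b) A batch $J$ meets triples of total weight at most $|J|$. Substitute this into (1). ∎

A *test set* is a path in the reference tree or a set of the form $\partial a\triangle\partial b$. There are at most $2|V|^2$ test sets.

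For the next lemma, fix $I_0\subseteq V$. Partition $V\setminus I_0$ into *cells*, group the cells into *branches*, and put
$$\|x\|=\sum_{\text{branches }i}\ \max_{\text{cells }Z\in i}x(Z).$$
Except in Section 6.1 there is just one cell, and $\|x\|=|x|$.

**Lemma 9.** Let $t\ge1$. Suppose that for each $I\supseteq I_0$ an oracle returns a $t$-obstacle $\Gamma_I$ of polynomial length. Suppose each of its sets $H$ is a union of at most eight test sets, each contained in a cell and disjoint from $I$. In polynomial time, using polynomially many oracle calls, one can find a number $W$, a batch $I\supseteq I_0$, an obstacle $\Gamma$ and numbers $q(Z)\ge0$ such that:

1. $\|\mathbf 1_{I\setminus I_0}\|=O(W\log|V|)$ and $|\Gamma_I|\le3W$;
2. $W\le\max(1,2|\Gamma|)$;
3. $\Gamma=\sum_\sigma\pi_\sigma\Gamma_\sigma$, where $\pi\ge0$, $\sum_\sigma\pi_\sigma\le1$, and each $\Gamma_\sigma$ is an oracle answer with its weights rounded down;
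4. $\Gamma(v)\le q(Z)$ for $v\in Z$, and $q$ sums to $1$ over each branch.

*Proof.* Given $x\ge0$ on $V\setminus I_0$, construct a batch $I(x)\supseteq I_0$ as follows. In each cell $Z$, greedily hit all test sets contained in $Z$ that have $x$-weight at least $1/16$. Since $16x$ is a fractional hitting set, this takes $O(\log|V|)\,x(Z)$ vertices [Lov75].

Round the weights of $\Gamma_{I(x)}$ down to a fixed inverse-polynomial grid, losing at most $1$ in total. Call the result $\Gamma_\sigma$. Each of its sets $H$ has $x(H)\le1/2$, so $\sum_v\Gamma_\sigma(v)x_v\le|\Gamma_\sigma|/2$.

For $W=1,2,4,\dots$, run the ellipsoid method on $\{x\ge0:\|x\|\le W\}$. If $|\Gamma_\sigma|\le2W$ at the current point, stop and output $I(x)$, which satisfies item 1. Otherwise $x$ violates
$$W+\sum_v\Gamma_\sigma(v)x_v\ge|\Gamma_\sigma|,$$
and we use this inequality as a cut. The cuts have polynomial encoding length. So after polynomially many steps we have either stopped or collected an infeasible system [GLS88]. Since $|\Gamma_\sigma|\le|V|$, we stop once $W\ge|V|$ at the latest.

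If we stop at $W=1$, take $\Gamma=0$. Otherwise consider the cuts collected for $W/2$. The linear program
$$\min\Big\{\|x\|+z\ :\ x,z\ge0,\ \ z+\sum_v\Gamma_\sigma(v)x_v\ge|\Gamma_\sigma|\ \text{ for all collected }\sigma\Big\}$$
has value greater than $W/2$. Its dual maximizes $\sum_\sigma\pi_\sigma|\Gamma_\sigma|$ subject to items 3 and 4. ∎

## 4 What one round leaves unoriented

Fix an admissible batch $I$ throughout this section.

### 4.1 Windows

A *window* is a pair $w=(S,P)$ of cliques with $S\subsetneq P$ whose *core* $P\setminus S$ avoids $I$. An orientation *realizes* $w$ if the core is free with base $S$. A family of windows is *compatible* if their cores are disjoint and one orientation realizes all of them.

The *closure* $\mathrm{cl}(w)$ is obtained from the core by repeatedly adding a vertex $c\notin I\cup P$ such that $S\subsetneq\partial c$ and $\partial c\setminus S$ is already included. It is connected. It can only grow when $S$ shrinks or $P$ grows.

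A *top* of $w$ is a vertex $c\notin I\cup P$ with $S\subsetneq\partial c\subseteq P$. Tops are not loose, so Lemma 6 gives $T(c)\cap P=\emptyset$. The added vertices are therefore exactly those $u$ that lie in $T(c)$ for some top $c$, satisfy $S\subseteq\partial u$, and are joined to $c$ by a tree path avoiding $I$.

**Lemma 10.** If $D$ realizes $w$, then $pa(u)=\partial u$ for every added vertex $u$, and $\mathrm{cl}(w)$ is free with base $S$. In a compatible family, closures with at least two vertices are pairwise disjoint.

*Proof.* Let $c$ be a top. The last vertex of $\partial c$ is in the core, so its parents lie in $P$. By Lemma 5, $T(c)$ is sealed. Applying Lemma 6 down the tree proves the first statement.

Suppose two such closures meet, and let $u$ be their first common vertex in a topological order of $D$. If $u$ had a parent in each closure, its last parent would lie in both. So $u$ is the source of one closure and belongs to that window's core. It is then an added vertex of the other closure, so $pa(u)=\partial u$. A neighbor of $u$ in the closure of which it is the source is adjacent to all of $pa(u)\cup\{u\}$. Thus $u$ is loose, although $u\notin I$. ∎

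A *connector* of $w$ is a set $C$ of the form $\partial c$ with $S\subsetneq C\subseteq P$. Let $\mathcal B$ consist of $V$ and the components of $G-K$ for all maximal cliques $K$. Let $\mathcal C$ consist of the maximal cliques, the sets $\partial c$, and the sets $N(B)$ for $B\in\mathcal B$.

A window is *canonical* if its closure has at least two vertices and
$$S=C^-\cup(C\cap I),\qquad P=(C^+\setminus I)\cup(C\cap I)$$
for some connector $C$ and some $C^-,C^+\in\mathcal C$. There are polynomially many canonical windows.

**Lemma 11.**

(a) Given nonnegative weights on the canonical windows, one can find in polynomial time a compatible family of maximum weight, together with an orientation realizing it.

(b) Consider a compatible family in which each window has a connector and a closure with at least two vertices. Each member $(S,P)$ can be enlarged to a canonical window $(S',P')$, with $S'\subseteq S$, $P'\supseteq P$ and $S'\cap I=S\cap I$, so that the enlarged windows split into two compatible families.

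*Proof.* Let $D$ realize a compatible family. Each core is a path of covered arcs, so we can choose the runs so that each core lies within one run.

Suppose $B\in\mathcal B$ is sealed and is a union of runs, as $V$ is. By Lemma 5, its source starts a run with base $N(B)$. This run is $K\setminus N(B)$ for a maximal clique $K$. The components of $G[B\setminus K]$ belong to $\mathcal B$, are sealed, and are unions of runs. The windows in this run form a chain
$$N(B)\subseteq S_1\subsetneq P_1\subseteq S_2\subsetneq\dots\subsetneq P_m\subseteq K.\tag{2}$$

Conversely, start from $B=V$. Choose any maximal clique $K\supseteq N(B)$ meeting $B$, and any chain (2). List $K\setminus N(B)$ in an order respecting the chain, and then recurse on the components of $G[B\setminus K]$. The resulting order defines an orientation realizing all the chosen windows.

(a) Use dynamic programming over $\mathcal B$. For given $B$ and $K$, the best chain is a longest path in an acyclic graph on the canonical windows.

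(b) Within a run, let $C_j$ be a connector of $(S_j,P_j)$, and put $C_0=N(B)$ and $C_{m+1}=K$. Define
$$S_j'=C_{j-1}\cup(C_j\cap I),\qquad P'_j=(C_{j+1}\setminus I)\cup(C_j\cap I).$$
Since $S_j\cap I=C_j\cap I=P_j\cap I$, this is a canonical window with the stated properties. Moreover, $P'_j\subseteq C_{j+1}\subseteq S'_{j+2}$. So the odd-indexed windows form a chain (2), and so do the even-indexed ones. ∎

### 4.2 Covering the chain components

**Lemma 12.** Let $X$ be a component left by $I$, with base $S$. There are a window $(S,P)$ with core in $X$, a set $\Delta$ of loose tree children of $\max S$ (empty if $S=\emptyset$), and windows $(S,P_d)$ for $d\in\Delta$, such that
$$S\subsetneq\partial d\subsetneq P,\qquad P\cap T(d)=\emptyset,\qquad\partial d\subsetneq P_d\subseteq\partial d\cup(X\cap T(d)).$$
Moreover, $X\cap T(d)\subseteq\mathrm{cl}(S,P_d)$ for each $d\in\Delta$, and the rest of $X$ lies in $\mathrm{cl}(S,P)$.

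*Proof.* Put $U=S\cup X$, and call the components of $G-U$ *blocks*.

*Neighborhoods of blocks are cliques.* Two nonadjacent vertices of $N(B)$ would both lie in $X$. An induced path joining them through $B$ has both end arcs pointing out of $X$. It would therefore contain a v-structure.

A block $B$ with minimum $b$ satisfies $B\subseteq T(b)$ and $\partial b\subseteq N(B)\subseteq U$. A block with an earlier minimum avoids $\partial b$ and is not contained in $T(b)$. Hence:

$(*)$ A block whose minimum is earlier than $b$ has no neighbor in $T(b)$.

*Regular vertices.* Call $a\in X$ *regular* if $\partial a\subseteq U$. Such a vertex is not loose, and each vertex of $S$ is adjacent to all other vertices of $U$. So Lemma 6 gives $S\cap T(a)=\emptyset$, and thus $S\subseteq\partial a$. Equality would force $X\subseteq T(a)$, and a second vertex of $X$ would contradict Lemma 6. Hence $S\subsetneq\partial a$. In particular, $\min X$ is irregular.

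*Active blocks.* Call a block $B$ with minimum $b$ *active* if $N(B)$ meets $X\cap T(b)$. Since $N(B)$ is a clique containing $\partial b$, Lemma 6 shows that $b$ is then loose. So either $b$ is the root, or $p(b)\in I\cap U\subseteq S$. Every irregular vertex has an earlier neighbor in some block $B$. It then lies in $N(B)\cap T(b)$, and $B$ is active.

Call an active block *central* if $U\subseteq T(b)\cup\partial b$. This holds if $\partial b\subseteq S$, because then $X\subseteq T(b)$. It also holds if $S$ meets $T(b)$. The block that makes $\min X$ irregular has $\partial b\subseteq S$, so a central block exists.

Let $B_0$ be the central block with the latest minimum $b_0$, and put $P=S\cup N(B_0)$. By $(*)$, every block with an earlier minimum has $N(B)\subseteq\partial b_0\subseteq P$.

Let $\Delta$ consist of the minima $d>b_0$ of active blocks, and let $P_d$ be the neighborhood of the block of $d$. Such a block is not central. So $S$ misses $T(d)$, which gives $S\subseteq\partial d$, and the inclusion is strict. Hence $p(d)=\max S$. By $(*)$, $P$ misses $T(d)$.

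Every irregular vertex now lies in $P$ or in some $P_d\cap T(d)$. The vertices of $\partial d\cap X$ are tree ancestors of $\max S$. They are therefore irregular and lie in $P$. Thus $\partial d\subseteq P$.

*The cover.* The two containments follow by induction along the reference order. An irregular vertex is in the appropriate core. A regular vertex $a$ has $S\subsetneq\partial a$, and $\partial a\setminus S$ is already in the appropriate closure.

Finally, if $\partial d=P$ for some $d$, replace $P$ by $P_d$ and remove $d$ from $\Delta$. All remaining inclusions $\partial d'\subseteq P$ become strict, and the other claims are preserved. ∎

At each internal vertex of the reference tree, call one child with a largest subtree *heavy* and the other children *light*. A path from the root contains at most $\log|V|$ light vertices.

Let $w=(S,P)$ be canonical. Consider a light, loose child $d$ of $\max S$ with $S\subsetneq\partial d\subsetneq P$ and $P\cap T(d)=\emptyset$. For each $y\in T(d)\setminus I$ with $\partial d\subseteq\partial y$, define
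$$P_{d,y}=\partial d\cup\big((\partial y\cup\{y\})\setminus I\big),\qquad Z_{d,y}=\mathrm{cl}(S,P_{d,y})\cap T(d).$$
We call $Z_{d,y}$ an *option* for $d$, and $P_{d,y}\setminus\partial d$ its *head*. Since $d\in I$, the top of each added vertex in the option lies in $T(d)\setminus\{d\}$. So options are connected.

Let $\Delta(w)$ be the set of such $d$ that have an option. For $d\in\Delta(w)$, the subtree $T(d)$ misses $\mathrm{cl}(w)$. Indeed, $d$ is not a top, and $d$ and all tops have their tree parents in $P$ and their subtrees outside $P$. A *region* of $w$ is $\mathrm{cl}(w)$ together with at most one option for each $d\in\Delta(w)$.

**Lemma 13.** From the answers to $I$ one can compute in polynomial time, for each component $X$ left by $I$ that is not a clique, a canonical window $w_X$, a region of $w_X$, and possibly a second canonical window $w'_X$, such that:

1. every edge of $G[X]$ lies within the region or within $\mathrm{cl}(w'_X)$;
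2. each of the families $\{w_X\}$ and $\{w'_X\}$ splits into two compatible families;
3. if $I\supseteq Q$, no options or second windows are used.

*Proof.* Apply Lemma 12 to each $X$. The components are disjoint and free, so they can be reoriented to realize all the windows $(S,P)$ at once. The same is true of the windows $(S,P_d)$ with $d$ heavy, of which each component has at most one.

All these windows have connectors: use $\partial d$ if $\Delta\ne\emptyset$, and $\partial c$ for a top $c$ otherwise. Their closures have at least two vertices. Enlarge the two families by Lemma 11(b) to obtain the windows $w_X$ and $w'_X$.

If $d$ is heavy, every edge of $G[X]$ meeting $T(d)$ lies within $\mathrm{cl}(w'_X)$. Now let $d$ be light, and write $w_X=(S',P')$. We have $\max S'=\max S$, because this vertex is in $I$. The clique $P'$ misses $T(d)$, because it contains a vertex of $P\setminus\partial d$. Hence $d\in\Delta(w_X)$, and the option with $y=\max P_d$ contains $X\cap T(d)$.

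If $I\supseteq Q$, then $\partial d\subseteq I$ for every loose $d$. Since $\partial d$ meets $X$ for $d\in\Delta$, we get $\Delta=\emptyset$. ∎

### 4.3 Regions are traps

Order a region by listing the core, then the heads, and then the added vertices in reference order. The preceding neighbors of a head vertex are $\partial d\setminus S$ and the preceding part of its head. Those of an added vertex $u$ are $\partial u\setminus S$. This is therefore a valid reference order for the region, however the core and heads are ordered internally.

An added vertex is not loose in this order. Otherwise it would be loose in $G$, since all vertices of the region are adjacent to all of $S$. In particular, **the order on $\mathrm{cl}(w)$ is tame**.

**Lemma 14.** A region $R$, together with any $t$-certificate for $G[R]$, is a $t$-trap. Each $H(u)$ is a union of at most four test sets contained in $R$. It depends only on $u$, on $w$, and on the option containing $u$, if any.

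*Proof.* Fix a connector $C$ of $w$. For a core or head vertex, start with $H(u)=\{u\}$. For an added vertex $u$ with top $c$, start with
$$H(u)=(\text{tree path from }c\text{ to }u)\cup(\partial c\triangle C)\cup(\partial u\triangle C).$$
If $u$ lies in an option for $d$, also include $\partial d\triangle C$. All these sets lie in $R$.

For $a$ on the path from $c$ to $u$, we have $H(a)\subseteq H(u)$. Indeed, $\partial a$ lies in the union of $\partial c$ and the path. Also $C\cap\partial u\subseteq\partial a$, because $C$ misses $T(c)$.

Given $J$, put $J_0=(C\setminus S)\cap J$. Order the core with $J_0$ first, followed by its vertices outside $J$. Order each head with its vertices outside $J$ first.

In the resulting orientation of $G[R]$, every $u\in R_J$ has $pa(u)\cap J=J_0$. Any other parent of $u$ is a core vertex outside $J$, a vertex outside $J$ in the head of the option of $u$, or a vertex on the path from the top to $u$. In each case it belongs to $R_J$. So $R_J$ is free with base $J_0$. ∎

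## 5 Warmup: tame graphs

**Proposition 15.** Given $G$ on at most $n$ vertices, a reference order and $t\ge1$, one can compute in time $n^{O(t)}$ a $t$-certificate $\lambda$ with $|\lambda|\ge\max(1,\delta/2)$ and a $t$-adaptive strategy of cost at most $|Q|+\alpha_t|\lambda|$, where $\alpha_t=2^{O(t)}\log n$. For a tame order, the cost is at most $(\alpha_t+2)|\lambda|$.

*Proof.* The last sentence follows from $|Q|=\delta$. We always return the certificate of Lemma 7(c) if it is heavier than the one constructed below.

For $t=1$, intervene on the endpoints of a maximal matching. Every edge is a free pair in some orientation, so a one-round strategy for $Y$ must hit every edge of $Y$. The indicator of the matching is thus a certificate.

For $t\ge2$, apply Lemma 9 with $I_0=Q$, one cell, and the following oracle. Given $I$, solve $G[\mathrm{cl}(w)]$ recursively with $t-1$ rounds and its tame order, for each canonical window $w$. Let $\lambda_w$ be the resulting certificate. Use Lemma 11(a) to find a compatible family maximizing $\sum|\lambda_w|$. By Lemmas 10, 14 and 8(a), its traps form a $(t-1)$-obstacle $\Gamma_I$ of the required form.

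Lemma 9 returns $W$, $I$ and $\Gamma$. By Lemma 8(b), $\Gamma$ gives a $t$-certificate. So the certificate we return satisfies $W\le2|\lambda|$.

The strategy begins with $I$. It then intervenes on all vertices of the clique components left by $I$. In parallel, it runs the recursive strategies on the closures supplied by Lemma 13. These come from two compatible families, each of weight at most $|\Gamma_I|\le3W$. The cost is at most
$$|Q|+O(W\log n)+2\delta+6(\alpha_{t-1}+2)W .$$
So we can take $\alpha_t=12\alpha_{t-1}+O(\log n)$. Each call makes polynomially many recursive calls on graphs with at most $n$ vertices, which gives the running time. ∎

*Proof of Theorem 2.* Apply Proposition 15 with $\Lambda=|\lambda|$, using $|Q|\le\omega\delta\le2\omega\Lambda$. For a tame graph, use a tame order. ∎

## 6 Full generality

In general we cannot afford to intervene on $Q$. We start from the smallest admissible batch instead, and must then deal with regions, of which one window can have exponentially many. We first design strategies for all regions of a window at once.

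### 6.1 Bundles

The *bundle* $\tilde G$ of a canonical window $w$ consists of $G[\mathrm{cl}(w)]$ and a disjoint copy of every option, each attached to the core as in $G$. It has $O(n^2)$ vertices. We order it as in Section 4.3.

The *cells* of $\tilde G$ are the components obtained by deleting the core. The copies of the options for one $d$ form a *branch*, and each other cell is a branch by itself. There are at most $n$ branches, and each cell has at most $n$ vertices. All cells of a branch have the same neighborhood.

A *selection* $s$ chooses one cell from each branch. The core and the selected cells induce a graph $G_s$, which is a copy of a region. A *mixed $t$-certificate* is a function $\tilde\lambda\ge0$ on $E(\tilde G)$ with $\tilde\lambda\le\mathbb E[\lambda_s]$, for some random selection $s$ and some $t$-certificates $\lambda_s$ for $G_s$, extended by zero.

**Proposition 16.** For $t\ge1$, one can compute in time $n^{O(t)}$ a mixed $t$-certificate $\tilde\lambda$ and a rule giving, for every selection $s$, a $t$-adaptive strategy for $G_s$ of cost at most $\beta_t|\tilde\lambda|$, where $\beta_t=2^{O(t)}\log^2n$.

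*Proof.* In this proof, the reference tree, loose vertices and windows are those of $\tilde G$. "The core" means the core of the bundle. We construct several mixed certificates and return the heaviest.

Let $I_0$ consist of the core and the loose vertices. The loose vertices of a cell form an initial segment of its head, so $I_0\supseteq Q(\tilde G)$. Put $\kappa=\max_s|I_0\cap V(G_s)|$. Then $\delta(G_s)\le\kappa$ for all $s$, and the maximizing selection has $\delta(G_s)\ge\kappa-1$. Lemma 7(c) gives a certificate of weight at least $\kappa/3$.

For $t=1$, intervene on the core and on the endpoints of a maximal matching in each selected cell. The selection with the most matching edges gives a second certificate, and we are done. Assume from now on that $t\ge2$.

**Step 1: sealed cells.** Each cell $Z$ is a subtree $T(z)$. Let $F_Z$ be the set of its vertices adjacent to all of $N(Z)$. This set contains $z$ and the head, and is closed under taking tree ancestors within $Z$.

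Suppose $|F_Z|\ge2$. The induced order on $F_Z$ is tame, because a vertex that is loose there is loose in $\tilde G$ and so lies in the head. Apply Proposition 15 to each such $F_Z$ with $t$ rounds. The sets $F_Z$ are free in the reference orientation. By Lemma 7(a), the certificates of the selected cells add up to a certificate for $G_s$. Let $\phi$ be the largest weight obtained in this way. For every $s$, orienting all selected sets $F_Z$ costs at most $(\alpha_t+2)\phi$.

We claim that *if $Z$ is sealed in $D$, then every connected free set $X\subseteq Z$ with $|X|\ge2$ lies in $F_Z$*.

Let $c\in Z\setminus F_Z$ have $p(c)\in F_Z$, and choose $a\in N(Z)\setminus\partial c$. Since $N(Z)$ precedes $Z$, the last vertex $u$ of $\partial c$ lies in $Z$, and hence in $F_Z$. So $a\to u$. As $a$ has no neighbor in $T(c)$, the vertex $u$ has no parent there. Thus $T(c)$ is sealed. It contains no loose vertex, so Lemma 6 fixes all parent sets in it.

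The parent sets in $Z\setminus F_Z$ are therefore the same whenever $Z$ is sealed. Reorienting $X$ keeps $Z$ sealed and can change the parent set of any given vertex of $X$. This proves the claim.

**Step 2: the strategies.** Apply Lemma 9 to $\tilde G$, with cells $Z\setminus I_0$. For $I\supseteq I_0$, every closure lies in a single cell $Z$. Use the oracle from Proposition 15, but omit the windows whose closure lies in $F_Z$. We obtain $W$, $I$, $q$ and $\Gamma=\sum_\sigma\pi_\sigma\Gamma_\sigma$. Let $D_\sigma$ be the orientation in which the traps of $\Gamma_\sigma$ are free. By Step 1, all these traps lie in cells that are unsealed in $D_\sigma$.

Given $s$, extend the unknown orientation of $G_s$ to $\tilde G$ by orienting all edges at unselected cells as in the reference order. Intervening on $I\cap V(G_s)$ then tells us the answers to all of $I$.

In the selected cells, continue as in Proposition 15, skipping closures contained in $F_Z$. From the first round on, run the strategies for the selected sets $F_Z$ in parallel. This orients $G_s$ at cost at most
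$$3\kappa+O(W\log n)+6(\alpha_{t-1}+2)W+(\alpha_t+2)\phi .$$
Since $W\le\max(1,2|\Gamma|)$, it remains to find a mixed certificate of weight $\Omega(|\Gamma|/\log n)$ when $|\Gamma|\ge1$.

**Step 3: recombining orientations.** A *piece* is a pair $(\sigma,Z)$ with $Z$ unsealed in $D_\sigma$. It carries the arcs of $D_\sigma$ that meet $Z$ and the traps of $\Gamma_\sigma$ in $Z$. Let $L\subsetneq N(Z)$ be the set of vertices with no parent in $Z$.

The last vertex of $N(Z)$ has a parent in $Z$, and every core vertex preceding it is adjacent to that parent. Together with Lemma 5, this shows that $L$ and $N(Z)$ are initial segments of the core. No vertex has parents in two cells. So the pieces of one $\sigma$ form a chain
$$L_1\subsetneq N(Z_1)\subseteq L_2\subsetneq N(Z_2)\subseteq\cdots.\tag{3}$$

Conversely, take pieces in selected cells that satisfy (3), possibly from different $\sigma$. Order the core so that the sets in (3) are initial segments and each $N(Z_i)\setminus L_i$ keeps its order from the corresponding $D_\sigma$. Keep the arcs carried by the pieces, and orient the edges at the other selected cells as in the reference order.

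On $Z_i\cup N(Z_i)$ we have only reordered the initial clique $L_i$. Every triangle, and every vertex together with its parents, lies within the core or within some $Z\cup N(Z)$. So we obtain an orientation of $G_s$. Parent sets in each $Z_i$ are unchanged, so all the carried traps are free. By Lemma 8(a), they form a $(t-1)$-obstacle for $G_s$.

**Step 4: a random walk on branches.** Draw $\sigma$ according to $\pi$, using the empty chain with the remaining probability. Let $\pi(Z)$ be the probability that $Z$ occurs in the chain. A chain uses at most one cell of a branch, so branch $i$ occurs with probability $\rho_i=\sum_{Z\in i}\pi(Z)$.

The traps of one piece have weight at most $n$. So the branches with $\rho_i<1/(2n^2)$ carry at most $1/2$ of the weight of $\Gamma$. Hence, for some $\rho$, the branches with $\rho\le\rho_i<2\rho$ carry weight $\Omega(|\Gamma|/\log n)$. Delete the pieces of all other branches from the chains, and put $q'(Z)=\pi(Z)/\rho_i$ for $Z\in i$.

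The *basic walk* starts at the highest branch of a random chain. At branch $i$, it draws a fresh $\sigma$ conditioned on containing $i$, and moves to the next lower branch of that chain. It stops if there is none. By induction it visits $i$ with probability $\rho_i$. The pieces it draws satisfy (3).

Now select cells independently, choosing $Z_i=Z$ with probability $(q(Z)+q'(Z))/2$. In the deleted branches select arbitrarily. Given the selection, define the *modified walk* as follows, in decreasing order of $|N(Z_i)|$. Let $\ell_i$ be its probability of reaching $i$, and put
$$m_i=\min(\ell_i,\rho),\qquad u_i=m_i\,\frac{q'(Z_i)}{q(Z_i)+q'(Z_i)} .$$
On reaching $i$, with probability $u_i/\ell_i$ the walk draws $\sigma$ conditioned on containing $Z_i$ and *keeps* the piece $(\sigma,Z_i)$. Otherwise it draws $\sigma$ as the basic walk does and keeps nothing. In both cases it moves to the next lower branch of $\sigma$.

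The kept pieces lie in $G_s$ and satisfy (3). Averaging over the walk gives a $(t-1)$-obstacle for $G_s$, in which the piece $(\sigma,Z_i)$ has coefficient
$$\frac{u_i\pi_\sigma}{\pi(Z_i)}=\frac{m_i}{\rho_i}\cdot\frac{\pi_\sigma}{q(Z_i)+q'(Z_i)} .\tag{4}$$
Its load at $v\in Z_i$ is at most $\Gamma(v)/(q(Z_i)+q'(Z_i))\le1$. By Lemma 8(b), it gives a $t$-certificate $\lambda_s$ for $G_s$.

**Step 5: the modified walk loses only a constant factor.** Fix a branch $j$. Let $g(i)$ be the probability that the basic walk started at $i$ reaches $j$. For $Z\in i$ with $i\neq j$, let $g(Z)$ be the same probability given that the first draw contains $Z$. Thus $g(i)=\sum_{Z\in i}q'(Z)g(Z)$. Changing the transition rules one branch at a time, from the top, gives
$$\ell_j=\rho_j+\sum_{i\text{ above }j}u_i\,\big(g(Z_i)-g(i)\big).$$

The number $m_i$ depends only on selections above $i$. Given all previous selections, the $i$-th summand has mean
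$$\frac{m_i}{2}\sum_{Z\in i}q'(Z)\big(g(Z)-g(i)\big)=0$$
and variance at most $\frac{m_i^2}{2}\sum_{Z\in i}q'(Z)(g(Z)-g(i))^2$. Since $m_i^2\le\rho\rho_i$,
$$\operatorname{Var}(\ell_j)\le\frac\rho2\sum_i\rho_i\sum_{Z\in i}q'(Z)\big(g(Z)-g(i)\big)^2\le\frac{\rho\rho_j}{2}.$$
For the last inequality, consider the Doob martingale of the event that the basic walk visits $j$, revealing at each branch first the cell and then $\sigma$. The double sum is the total expected squared increment at the steps that reveal a cell. It is therefore at most the variance of the event's indicator, which is at most $\rho_j$.

As $\rho_j<2\rho$, we get $\mathbb E\ell_j^2\le\frac52\rho\rho_j$. The inequality $\min(\ell,\rho)\ge\ell-\ell^2/(4\rho)$ now gives $\mathbb E m_j\ge\frac38\rho_j$.

Since $m_j$ is independent of $Z_j$, formula (4) shows that every piece $(\sigma,Z)$ in a retained branch has expected coefficient at least $\frac3{16}\pi_\sigma$. So $\frac{3}{16}$ times the edge weights of $\Gamma$ in the retained branches is a mixed certificate, of weight $\Omega(|\Gamma|/\log n)$. It is computed directly from $\Gamma$, as the randomness is used only in the analysis. ∎

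### 6.2 Proof of Theorem 1

The case $r=1$ is the matching argument of Proposition 15. Let $r\ge2$. We apply Lemma 9 with one cell and with $I_0$ the smallest admissible batch.

**The oracle.** Given $I\supseteq I_0$, apply Proposition 15 with $r-1$ rounds to the closure of each canonical window. As before, a heaviest compatible family gives an $(r-1)$-obstacle $\Gamma^{\mathrm{cl}}$.

If $\Delta(w)\ne\emptyset$, also apply Proposition 16 with $r-1$ rounds to obtain $\tilde\lambda_w$. The *level* of such a window $(S,P)$ is the number of light vertices on the path from the root to $\max S$. For each level $l$, find a compatible family of windows of that level maximizing $\sum|\tilde\lambda_w|$. Let $D$ realize it.

We claim that *any choice of one region for each window of this family gives disjoint sets that are free in a common orientation*.

Let $w$ be in the family and $d\in\Delta(w)$. The last vertex $z$ of $\partial d$ lies in the core of $w$. So $T(d)$ is sealed, and $d$ belongs to $\Delta(w')$ for no other member $w'$. All such vertices $d$ are light and have $l+1$ light vertices on their root paths. Their subtrees are therefore pairwise disjoint.

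We know that $T(d)$ misses $\mathrm{cl}(w)$. Suppose it meets $\mathrm{cl}(w')$ for another member $w'$. That closure contains a vertex of $\partial d'$ for some $d'\in\Delta(w')$. This vertex has at most $l$ light vertices on its root path, so it lies outside $T(d)$. Being connected, the closure contains some $a\in\partial d$ and some $v\in T(d)$. By Lemma 5, there is a directed path from $a$ through $z$ to $v$. Since the closure is free, it contains $z$. This contradicts Lemma 10.

For each chosen option $Z_{d,y}$, take an orientation that starts with $S$, then $\partial d\setminus S$, and then the head. Use it to replace the arcs meeting $T(d)$. Parent sets outside $T(d)$ do not change. By Lemma 10, each region is now free with the base of its window. This proves the claim.

Choose the regions independently, according to the random selections behind the mixed certificates. Lemmas 14 and 8(a) give an obstacle for each choice. Averaging and decreasing weights gives an obstacle $\Gamma^l$ with one triple of weight $\tilde\lambda_w(e)$ for each edge $e$ of each bundle. The sets $H$ of Lemma 14 do not depend on the options chosen in other branches, so $\Gamma^l$ can be written down directly.

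The oracle returns the heaviest of $\Gamma^{\mathrm{cl}}$ and the obstacles $\Gamma^l$.

**The strategy.** Lemma 9 returns $W$, $I$ and $\Gamma$. By Lemmas 7(c) and 8(b),
$$\Lambda=\max(1,\delta/2,|\Gamma|)\le\nu^r,\qquad W\le2\Lambda .$$
Intervene on $I$ and apply Lemma 13. In the remaining $r-1$ rounds, do the following in parallel.

- Intervene on the clique components. This costs at most $2\delta$.
- Run the closure strategies for the windows $w'_X$, and for the windows $w_X$ with $\Delta(w_X)=\emptyset$. These form four compatible families, so the cost is at most $4(\alpha_{r-1}+2)|\Gamma_I|$.
- For every other $w_X$, extend its region to a full selection and run the bundle strategy. At each level these windows form two compatible families, so the cost is at most $2(1+\log n)\beta_{r-1}|\Gamma_I|$.

By Lemma 13, all edges are oriented. Since $|I|\le2\delta+O(W\log n)$ and $|\Gamma_I|\le3W$, the total cost is at most $2^{O(r)}\log^3n\cdot\Lambda$.

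**Running time.** We make polynomially many calls to Propositions 15 and 16. Computing and executing the strategy therefore takes time $n^{O(r)}$. ∎

## 7 Conclusion

For every fixed number of rounds, the optimal intervention strategy for a given essential graph can be approximated within a polylogarithmic factor. From two rounds on, a logarithmic loss is unavoidable unless P = NP.

Three questions remain. On general graphs there is a gap between $\log n$ and $\log^3n$; the two extra factors come from the scales $\rho$ and the levels $l$ in Section 6. We do not know whether a polylogarithmic factor is achievable in polynomial time for all $r$ simultaneously. Finally, our benchmark is the best deterministic strategy, and competing with the expected cost of randomized strategies is open.

## A Deferred proofs

### Proof of Theorem 3

For some $c_0>0$, it is NP-hard to approximate the minimum set cover size $\tau$ within $c_0\log N$, on instances with $N$ elements and $k\le N^{O(1)}$ sets [RS97, DS14]. Assume that $k,N\ge2$ and that every element is covered.

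**Construction.** Take a *spine* $v_1,\dots,v_{k^2}$, with $v_i$ adjacent to $v_j$ when $0<|i-j|\le k$. Divide it into $k$ groups of $k$ consecutive vertices. Identify the vertices of each group with the $k$ sets. For a group $g$ and an element $e$, let $A_{g,e}$ be the clique of vertices in $g$ whose sets contain $e$.

Put $M=(kN)^3$. For each pair $(g,e)$, add $M$ complete $M$-ary trees of height $r-1$, and join each root to all of $A_{g,e}$. List the spine first, and then the trees from the top down. This order shows that the graph is chordal with $\omega=k+1$. Only $v_1,\dots,v_k$ are loose, so the graph is tame. It has $n=N^{O(r)}$ vertices. We show that
$$k\tau\le\nu^r\le(r+6)k\tau .\tag{5}$$

**Lower bound.** We claim that a strategy of cost less than $M$ must hit every $A_{g,e}$ in its first batch.

Suppose it misses $A=A_{g,e}$. Let $X$ consist of $A$ and those trees of the pair $(g,e)$ that the first batch does not touch. In an orientation starting with $A$, the set $X$ is free. The adversary answers according to this orientation, so all orientations of $G[X]$ remain possible.

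The first two batches together have fewer than $M$ vertices, so one of these trees is untouched by both. The adversary answers the second batch according to an orientation of $G[X]$ whose source is the root of that tree. The tree is free in this orientation.

In each later round, one of the $M$ child subtrees is untouched, and the adversary keeps it free in the same way. After round $r$, a tree of height one is still unoriented. This proves the claim.

The first batch thus contains a set cover in every group. Since $M>k\tau$, we get $\nu^r\ge k\tau$.

**Upper bound.** In the first round, intervene on an optimal cover in each group. Every tree root then has an intervened neighbor. If that neighbor is a parent of the root, the tree is oriented away from its root.

The roots are pairwise nonadjacent, so each intervened vertex has at most one root as a parent. Hence at most $k\tau$ trees remain. Each is oriented in $r-1$ rounds with one intervention per round: start at the root, and move down to a tree child whenever it is revealed to be a parent.

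It remains to orient the edges meeting the spine. Call $v_j$ *forward* if $v_{j-k},\dots,v_{j-1}$ are parents of $v_j$. They are then all its parents, because they form a maximal clique with it. If $v_j$ is forward, so is $v_{j+1}$. Indeed, $v_{j-k}$ and $v_{j+1}$ are nonadjacent, which forces $v_j\to v_{j+1}$, and acyclicity forces the other arcs.

As in the proof of Lemma 11, the orientation of the spine starts with a maximal clique $v_i,\dots,v_{i+k}$. All spine vertices to its right are forward. Any $2k$ consecutive spine vertices contain an intervened vertex. So after the first round we know the parents of all but at most $2k$ vertices to the right of the clique. The left side is symmetric. In the second round, intervene on the at most $5k+1$ spine vertices whose parents are unknown.

The total cost is at most $rk\tau+5k+1$, which proves (5).

**Conclusion.** Since $\log n=O(r\log N)$, a small enough absolute constant $c$ gives
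$$(r+6)(c/r^2)\log n<\min(c_0,1)\log N.$$
By (5), approximating $\nu^r$ within $(c/r^2)\log n$ would approximate $\tau$ within $c_0\log N$. A strategy within this factor has cost less than $M$, so its first batch contains $k$ set covers on disjoint vertex groups. The smallest has size at most $c_0\tau\log N$. ∎

### Proof of Theorem 4

An intervention on a set orients every edge that it cuts, and reveals no more than atomic interventions on all its members (see [PSS22]). Hence $\nu^r\le k\nu_k^r$.

We simulate the strategy of Theorem 1 using the standard binary separating system. Split each batch into groups of size $k$, with at most one smaller group. Give the vertices of each group distinct nonzero binary labels of length $\lceil\log(k+1)\rceil$. For each position, intervene on the vertices of the group whose label has a one there. This cuts every edge with an endpoint in the group.

If the atomic strategy has cost $m$, the simulation has cost at most $\lceil\log(k+1)\rceil(m/k+r)$. The theorem follows from $m\le2^{O(r)}\log^3n\cdot k\nu_k^r$ and $\nu^r_k\ge1$. ∎
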